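# Robust splitting iterations without nested inverses: a classification of block linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study block linear systems whose blocks are fixed real linear combinations of arbitrary symmetric positive definite and skew-symmetric matrices of a common order, and which are nonsingular for every choice of these matrices. The real form of a complex symmetric system is the basic example. We determine which of these systems can be preconditioned, with eigenvalue bounds independent of the matrices, by a bounded number of products and solves with real polynomials of bounded degree in the matrices. The answer is a condition on the scalar coefficients alone. When it holds, a one-parameter block Jacobi iteration, applied after a constant change of equations and unknowns, has a uniform convergence factor. When it fails, the worst-case ratio of the extreme eigenvalue moduli grows at least like a power of the condition number of the data, even if all parameters are optimized for each problem. In particular, $W_1+TW_2^{-1}T$ has no robust preconditioner of this kind, although $W+TW^{-1}T$ has one.

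**Keywords** Complex symmetric linear systems · Splitting iteration · Schur complement · Robust preconditioning · GMRES

**Mathematics Subject Classification** 65F08 · 65F10 · 15A22

## 1 Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD). The complex symmetric system $(W+\imath T)(x+\imath y)=f+\imath g$ occurs in implicit time stepping and in frequency-domain models. Its real form is

$$\begin{pmatrix}W&-T\\T&W\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}.\tag{1.1}$$

Splitting methods replace (1.1) by a few real systems of order $n$ per step. The aim is robustness, that is, a rate of convergence independent of $W$ and $T$.

The parameterized splitting (PS) method of Zhang and Zheng [16] uses the splitting matrix

$$\begin{pmatrix}W+2\alpha TW^{-1}T&0\\(1-\alpha)T&\frac12W\end{pmatrix}.$$

In the limiting case $\alpha=\frac12$, the preconditioned matrix has only the eigenvalues 1 and 2. However, the first subsystem has an inverse inside its coefficient matrix, so it is usually dense or needs a further level of iteration. The MHSS and PMHSS methods of Bai, Benzi and Chen [5, 6] have no such nested inverse, and PMHSS still attains the factor $\sqrt2/2$ for all $W$ and $T$. Robust methods with explicit subsystems were also found by Axelsson and Kucherov [4], and later for optimal control [3, 12] and implicit Runge–Kutta methods [14]. Each of these constructions uses the form of one particular system.

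This raises a general question: *for which block systems can nested inverses be avoided without losing robustness?*

We answer it for all systems assembled linearly from SPD and skew-symmetric matrices that are nonsingular for every choice of these matrices. The competing methods may solve with any real polynomials in the matrices, and their coefficients may depend on the problem in any way. The degrees and the number of operations are bounded. We show that if any such method is robust, then a transformed block Jacobi method is robust, and we describe exactly when this happens (Theorem 2.3). Robustness refers here to eigenvalues and to the worst case over all matrices.

We know of no earlier criterion of this kind. Lower bounds for *exact* inversion formulas were given by Reutenauer [13] for the nesting depth, and by Dai, Lim and Ye [11] for the number of real operations in complex inversion. They do not address approximate inverses. Bhattacharjee [7] characterizes the robustness of a given additive preconditioner with respect to scalar penalty parameters, and uses distributive lattices of kernels, which are related to our Lemma 4.4. Our Lemma 4.1 adapts the separation argument that Volčič [15] used for stable linear pencils. The test problems in Lemma 4.3 are modelled on the degeneration of a module extension to a direct sum; see [2] for background.

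Section 2 presents the iteration and states the main theorem. Section 3 turns eigenvalue bounds into an inequality between determinants, and Section 4 derives the structure of the system from this inequality. Krylov acceleration is treated in Section 5 and examples in Section 6. Section 7 concludes the paper.

## 2 The transformed Jacobi iteration method

A *pattern* of size $s$ is a list of real $s\times s$ matrices $A_1,\dots,A_m,C_1,\dots,C_{m'}$, where $m\ge1$ and $m'\ge0$. It defines the block matrix

$$\mathbf A(Z)=\sum_{j=1}^mA_j\otimes X_j+\sum_{l=1}^{m'}C_l\otimes K_l,\qquad Z=(X,K)=(X_1,\dots,X_m,K_1,\dots,K_{m'}).$$

Let $\mathbb V_n$ be the space of tuples of real $n\times n$ matrices with $X_j$ symmetric and $K_l$ skew-symmetric. The *data* of order $n$ form the open cone $\Omega_n\subset\mathbb V_n$ on which all $X_j\succ0$. For $\kappa\ge2$, let $\Omega_n(\kappa)$ be the subset on which $I\preceq X_j\preceq\kappa I$ and $\|K_l\|\le\kappa$.

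The pattern is *well posed* if $\mathbf A(Z)$ is nonsingular for all data of all orders. For example, the matrix in (1.1) is

$$I\otimes W+\Theta\otimes T,\qquad \Theta=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

For nonsingular $U,V\in\mathbb R^{s\times s}$, the pattern with coefficients $UA_jV$ and $UC_lV$ is called *equivalent* to $\mathbf A$. We split it by means of

$$\mathbf M(\alpha)=\alpha\sum_j\operatorname{diag}(UA_jV)\otimes X_j+\sum_l\operatorname{diag}(UC_lV)\otimes K_l .$$

**The Transformed Jacobi (TJ) Iteration Method.** Choose $U$, $V$ and $\alpha>0$ such that $\mathbf M(\alpha)$ is nonsingular. Starting from any $u^{(0)}$, compute

$$u^{(t+1)}=u^{(t)}+(V\otimes I)\,\mathbf M(\alpha)^{-1}(U\otimes I)\big(b-\mathbf Au^{(t)}\big),\qquad t=0,1,\dots$$

Each step needs $s$ independent solves with linear combinations of the data.

Call a real square matrix $N$ *coercive on its support* if it vanishes outside a principal submatrix $N'$, possibly empty, with $N'+N'^T\succ0$. A pattern is *elementary* if every $A_j$ is coercive on its support and every $C_l$ is diagonal. It is **splittable** if it is equivalent to a block triangular pattern whose diagonal blocks are elementary. This condition involves only the $s\times s$ coefficients.

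**Lemma 2.1** *Let $P$ be SPD, let $K$ be skew-symmetric, and let the real matrix $N$ satisfy $N+N^T\succeq2\mu P$ and $\|P^{-1/2}NP^{-1/2}\|\le L$, where $\mu>0$.*

*(a) For $\alpha=L^2/\mu$, the $P$-norm of $I-(\alpha P+K)^{-1}(N+K)$ is at most $\sqrt{1-\mu^2/L^2}$.*

*(b) The ratio $|\det(N+K)|/|\det(P+K)|$ lies between positive constants that depend only on $\mu$, $L$ and the order.*

*Proof* After a congruence we may assume $P=I$. The matrix in (a) is $(\alpha I+K)^{-1}(\alpha I-N)$, and

$$\|(\alpha I+K)^{-1}\|\le1/\alpha,\qquad\|\alpha I-N\|^2\le\alpha^2-2\alpha\mu+L^2 .$$

For (b), the matrix $(I+K)^{-1}(N+K)=I+(I+K)^{-1}(N-I)$ has norm at most $2+L$. Its inverse $I+(N+K)^{-1}(I-N)$ has norm at most $1+(1+L)/\mu$. ∎

Say that $N$ is *comparable* with $E\succeq0$ if $N$ and $N^T$ vanish on $\ker E$ and $x^TNx>0$ for $x\notin\ker E$. If each $N_j$ is comparable with $E_j$, then for some $\mu,L>0$,

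$$N_j+N_j^T\succeq2\mu E_j,\qquad\begin{pmatrix}LE_j&N_j\\N_j^T&LE_j\end{pmatrix}\succeq0\qquad\text{for all }j.\tag{2.1}$$

These inequalities are preserved by Kronecker products with $X_j$ and by summation. Hence, if $\sum_jE_j\succ0$, Lemma 2.1 applies to $P=\sum E_j\otimes X_j$ and $N=\sum N_j\otimes X_j$ with constants independent of the data.

**Theorem 2.2** *For a well-posed splittable pattern there are $U,V,\alpha$ and $\varrho<1$ such that the TJ iteration matrix has spectral radius at most $\varrho$ for all data of all orders.*

*Proof* Take $U$ and $V$ from the definition. The iteration matrix is similar to a block triangular matrix, so it suffices to treat each elementary diagonal block. Let $N_j$ be the coefficients of the $X_j$ in such a block. Each $N_j$ is comparable with $E_j=\operatorname{diag}(N_j)$. Moreover $\sum E_j\succ0$, since otherwise $\sum N_j$ would have a zero row, contrary to well-posedness. Choose $\mu,L$ satisfying (2.1) in all blocks. Lemma 2.1(a) gives the result with $\alpha=L^2/\mu$ and $\varrho=\sqrt{1-\mu^2/L^2}$. ∎

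We now describe the competing methods. An **explicit preconditioner of size $k\ge s$** is a linear map $R$ evaluated as follows. From the blocks $v_1,\dots,v_s\in\mathbb R^n$ of its argument, solve successively

$$p_i(Z)\,v_{s+i}=\sum_{t<s+i}p_{it}(Z)\,v_t,\qquad i=1,\dots,k,\tag{2.2}$$

and return the last $s$ vectors. Here $p_i$ and $p_{it}$ are real polynomials of degree at most $k$ in noncommuting variables, and each $p_i(Z)$ is nonsingular.

Thus subsystems such as $\alpha I+W$, $W^2+T^2$ and $T+\alpha WT$ are allowed, whether or not they are symmetric or definite. So is any fixed number of sweeps with such subsystems. The PS subsystem $W+2\alpha TW^{-1}T$ is not of this form.

Let $\chi(B)$ be the ratio of the largest to the smallest modulus of an eigenvalue of $B$, with $\chi(B)=\infty$ for singular $B$. Define

$$\chi_k(\kappa)=\sup_n\ \sup_{Z\in\Omega_n(\kappa)}\ \inf_R\ \chi\big(R\,\mathbf A(Z)\big),$$

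where $R$ ranges over the explicit preconditioners of size $k$. All coefficients in (2.2) may therefore be chosen with full knowledge of $Z$.

**Theorem 2.3** *For a well-posed pattern, the following are equivalent.*

*(i) The pattern is splittable.*

*(ii) For some $U,V,\alpha$ and $\varrho<1$, the TJ iteration is defined and has spectral radius at most $\varrho$ for all data.*

*(iii) For some $k$, the function $\chi_k$ is bounded.*

*If these conditions fail, then for every $k$ there are $c,\gamma>0$, depending on $k$ and the pattern, such that*

$$\chi_k(\kappa)\ge c\,\kappa^\gamma\qquad(\kappa\ge2).\tag{2.3}$$

Theorem 2.2 shows that (i) implies (ii). The TJ preconditioner is explicit of size $2s$, so (ii) gives $\chi_{2s}\le(1+\varrho)/(1-\varrho)$. It remains to prove (2.3) for patterns that are not splittable.

## 3 Spectral properties of explicit preconditioners

In this section we write $Z=(Z_i)$, where $Z_i^T=\sigma_iZ_i$ and $\sigma_i=\pm1$, and denote the corresponding noncommuting variables by $z_i$. We need the following classical result, which combines Cohn's theory of the inner rank with Amitsur's matrix model of the free field.

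**Lemma 3.1** ([1, 9]) *Suppose that a matrix $\Phi$ of real noncommutative polynomials has no polynomial factorization $\Phi=\Phi_1\Phi_2$ in which $\Phi_1$ has fewer than $r$ columns. Then $\operatorname{rank}\Phi(Y)\ge rg$ for some $g$ and some tuple $Y$ of real $g\times g$ matrices.*

We also use a doubling device. For a real square matrix $Y$ and $\sigma=\pm1$, the complex matrix

$$Y^{[\sigma]}=\tfrac12I_2\otimes(Y+\sigma Y^T)+\tfrac12\imath\Theta\otimes(Y-\sigma Y^T)\tag{3.1}$$

has transpose $\sigma Y^{[\sigma]}$. Diagonalizing $\imath\Theta$ transforms it into $Y\oplus\sigma Y^T$, by a similarity that does not depend on $Y$ or $\sigma$.

The next lemma places a small problem inside a larger one in such a way that, to leading order, only linear subsystems detect it.

**Lemma 3.2** *Let $e\ge1$ and let $h$ be even. There is an integer $g$ with the following property. For every nonzero homogeneous real polynomial $p$ of degree at most $e$, there are $G\in\Omega_g$ and $a_i\in\mathbb R^{g\times h}$ such that the matrices*

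$$\widehat Z_i(\tau)=\begin{pmatrix}\tau^3Z_i&\sigma_i\tau^2a_i^T\\\tau^2a_i&G_i\end{pmatrix}$$

*satisfy*

$$\lim_{\tau\to0}\tau^{-d}\det p(\widehat Z(\tau))=c\prod_t\det\ell_t(Z)\qquad(Z\in\mathbb V_h).$$

*Here $d$ is an integer, $c\ne0$, and the $\ell_t$ are finitely many nonzero real linear forms, possibly none.*

*Proof* Let $f$ be homogeneous, irreducible and of degree at least 2. Write $f=\sum_{i,j}\sigma_iz_if_{ij}z_j$ and put $\Phi=(f_{ij})$. If $\Phi$ were a column times a row, then $f$ would factor. Hence Lemma 3.1 applies to $\Phi$ with $r=2$, and to $f$ with $r=1$.

Call a homogeneous $f$ *good at order $g$* if some complex tuple $G$ of that order, with $G_i^T=\sigma_iG_i$, satisfies

$$\det f(G)\ne0,\qquad\operatorname{rank}\Phi(G)\ge2g .$$

For irreducible $f$ and unconstrained tuples, direct sums give a common order at which each of these conditions defines a nonempty Zariski open set. So some $Y$ satisfies both, together with $(\sigma_iY_i^T)$. By (3.1), $f$ is good at twice that order.

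In each degree, the polynomials that are good at order $g$ form a Zariski open set. These sets increase along $g=1!,2!,\dots$, so they stabilize. We can thus fix an even $g\ge h$ at which all irreducible homogeneous $f$ of degrees $2,\dots,e$ are good.

Stack the $a_i$ and the $G_i$ into block columns $\mathbf a$ and $\mathbf G$, and let $\Lambda=\operatorname{diag}(\tau^{-2}I_h,I_g)$. As $\tau\to0$,

$$\widehat Z_j\Lambda\to\begin{pmatrix}0&0\\a_j&G_j\end{pmatrix},\qquad f_{ij}(\widehat Z)\to f_{ij}(0)\oplus f_{ij}(G).$$

Since $\sigma_i\Lambda\widehat Z_i=(\widehat Z_i\Lambda)^T$, it follows that

$$\Lambda f(\widehat Z(\tau))\Lambda\ \to\ (\mathbf a\ \ \mathbf G)^T\,\Phi(G)\,(\mathbf a\ \ \mathbf G).\tag{3.2}$$

This limit does not depend on $Z$. We claim that its determinant is a nonzero polynomial in $(a,G)$.

Take a good $G$ and write $\Phi$ for $\Phi(G)$. Then $\mathbf G^T\Phi\mathbf G=f(G)$ is nonsingular. Suppose that $Q$ has at most $2g-2$ columns and that $Q^T\Phi Q$ is nonsingular. The bilinear form $\beta$ with matrix $\Phi-\Phi Q(Q^T\Phi Q)^{-1}Q^T\Phi$ has rank at least 2. So $\beta(u,v)$ is an irreducible polynomial involving both $u$ and $v$, and unique factorization gives

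$$\beta(u,u)\beta(v,v)\not\equiv\beta(u,v)\beta(v,u).$$

Two complex columns can therefore be appended to $Q$ so that $Q^T\Phi Q$ stays nonsingular. Starting from $Q=\mathbf G$ and repeating this $h/2$ times proves the claim.

Finally, factor $p$ into irreducible polynomials, which are homogeneous. For a linear factor $\ell$,

$$\tau^{-3h}\det\ell(\widehat Z(\tau))\to\det\ell(Z)\det\ell(G),$$

and $\det\ell(G)\not\equiv0$ because $g$ is even. Choose real $a$ and $G\in\Omega_g$ so that none of the $\det\ell(G)$ and none of the determinants of the limits (3.2) vanishes. Multiplying the limits completes the proof. ∎

A *definite form* is a linear form

$$\ell(Z)=\sum_{j\in J}X_j+\sum_l\lambda_lK_l,\qquad J\ne\emptyset,\quad\lambda\in\mathbb R^{m'}.\tag{3.3}$$

We write $F\asymp F'$ if the ratio lies between two positive constants. A pattern has **property $(D_n)$** if there are a real polynomial function $q$ on $\mathbb V_n$ and finitely many definite forms $\ell_t$ such that

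$$|q(Z)\det\mathbf A(Z)|\asymp\prod_t|\det\ell_t(Z)|\qquad\text{on }\Omega_n .$$

Restricting to direct sums $Z\oplus(I,0)$ shows that $(D_n)$ implies the same property at all smaller orders.

**Theorem 3.3** *If a well-posed pattern lacks $(D_h)$ for some $h$, then (2.3) holds for every $k$.*

*Proof* We may assume that $h$ is even. Let $e=k^2$, take $g$ from Lemma 3.2, and put $n=h+g$. Consider the inequality

$$|\det p(Z)|\le|q(Z)\det\mathbf A(Z)|\le\eta\,|\det p(Z)|.\tag{3.4}$$

Here $p\neq0$ is a real noncommutative polynomial of degree at most $e$, and $q$ is a real polynomial function on $\mathbb V_n$ of degree at most $en$. Let $\psi(\kappa)$ be the infimum of those $\eta\ge1$ for which some pair $(p,q)$ satisfies (3.4) on $\Omega_n(\kappa)$. Constant $p$ and $q$ show that $\psi(\kappa)$ is finite.

*Step 1: $\psi(\kappa)\le\chi_k(\kappa)^{sn}$.* Let $\xi>\chi_k(\kappa)$, and let $Z^1,Z^2,\dots$ be dense in $\Omega_n(\kappa)$. For $Z^1\oplus\dots\oplus Z^N$, choose coefficients in (2.2) such that all eigenvalue moduli of $R\mathbf A$ lie in some interval $[r,\xi r]$ with $r>0$. The same coefficients then have this property for each summand.

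The recurrence (2.2) is a block triangular system, so $R=\mathbf P\mathbf L^{-1}\mathbf Q$. Here $\mathbf P$ is constant and $\det\mathbf L=\det p(Z)$ with $p=p_1\cdots p_k$. Thus

$$\det p(Z)\,\det R(Z)=\det\begin{pmatrix}\mathbf L(Z)&\mathbf Q(Z)\\-\mathbf P&0\end{pmatrix}$$

is a polynomial of degree at most $en$. Dividing it by $r^{sn}$ gives a $q$ that satisfies (3.4) at $Z^1,\dots,Z^N$ with $\eta=\xi^{sn}$.

Rescale the pair so that the coefficient vector of $p$ has norm one. Finitely many of the $Z^t$ determine a polynomial of degree at most $en$, and $\det\mathbf A(Z^t)\ne0$. Hence the coefficients of $q$ stay bounded as $N\to\infty$. A limit point $(p,q)$ satisfies (3.4) on all of $\Omega_n(\kappa)$.

*Step 2: growth of $\psi$.* The function $\psi$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. An unbounded semialgebraic function of this kind is asymptotic to a positive multiple of a positive power of $\kappa$ [8]. In that case Step 1 gives (2.3).

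Suppose instead that $\eta=\sup\psi<\infty$. We shall derive $(D_h)$, a contradiction. Letting $\kappa\to\infty$ and using the compactness argument of Step 1, we find one pair $(p,q)$ that satisfies (3.4) whenever all $X_j\succeq I$.

*Step 3: reduction to linear forms.* We use the following remark twice. If a Laurent polynomial in $\tau$, with coefficients polynomial in $Z$, stays bounded as $\tau\downarrow0$ for each $Z$ in an open set, then it has no negative powers and tends to a polynomial.

First substitute $Z/\tau$ in (3.4), multiply by $\tau^{n\deg p}$, and let $\tau\downarrow0$. This gives (3.4) on all of $\Omega_n$, with a new $q$ and with $p$ replaced by its homogeneous part of highest degree.

Next let $Z\in\Omega_h$ and substitute the tuple $\widehat Z(\tau)$ of Lemma 3.2. After congruence by $\operatorname{diag}(\tau^{-3/2}I,I)$, this tuple tends to $Z\oplus G$. So it lies in $\Omega_n$ for small $\tau$, and

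$$\tau^{-3sh}\det\mathbf A(\widehat Z(\tau))\to\det\mathbf A(Z)\det\mathbf A(G)\ne0 .$$

Multiplying (3.4) by $\tau^{-d}$ and passing to the limit, we obtain a polynomial $q$ with

$$\prod_t|\det\ell_t(Z)|\le|q(Z)\det\mathbf A(Z)|\le\eta\prod_t|\det\ell_t(Z)|\qquad\text{on }\Omega_h .\tag{3.5}$$

*Step 4: removal of indefinite forms.* Suppose that the coefficients of the $X_j$ in $\ell_t$ have both signs or all vanish. Then $\ell_t$ maps $\Omega_h$ onto the symmetric matrices, onto the skew-symmetric matrices, or onto all matrices. Hence $\det\ell_t$ equals $\phi$ or $\phi^2$, where $\phi$ is a determinant or a Pfaffian, is irreducible, and changes sign in $\Omega_h$.

The zeros of $\phi$ in $\Omega_h$ therefore have codimension one, and every polynomial vanishing on them is a multiple of $\phi$ [8, Sect. 4.5]. By (3.5), $q$ is such a polynomial. We cancel $\phi$, and the inequalities persist by continuity. Repeating this removes all such forms.

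In each remaining form, after a change of sign, the coefficients of the $X_j$ are nonnegative and not all zero. By Lemma 2.1(b) the positive ones can be replaced by 1. This is $(D_h)$. ∎

## 4 Necessity of the splitting condition

Say that a pattern has *property $(D)$* if it has $(D_n)$ for all $n$. By Theorem 3.3, it remains to show that a well-posed pattern with $(D)$ is splittable.

Well-posedness and $(D)$ are invariant under equivalence. Both pass to the diagonal blocks of a block triangular pattern, since the other determinants can be absorbed in $q$. Call a pattern *irreducible* if there are no subspaces $\mathcal V,\mathcal V'\subset\mathbb R^s$ of equal dimension, different from $0$ and $s$, such that all coefficients map $\mathcal V$ into $\mathcal V'$. Every pattern is equivalent to a block triangular one with irreducible diagonal blocks. So it suffices to treat irreducible patterns.

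We identify $\mathbb R^s\otimes\mathbb R^n$ with the $n\times s$ matrices, so that $A\otimes Y$ acts as $\Xi\mapsto Y\Xi A^T$.

**Lemma 4.1** *For an irreducible well-posed pattern with $(D)$, there is a nonsingular $U$ such that every $F_l=UC_l$ is symmetric, and every $N_j=UA_j$ has a positive semidefinite symmetric part $E_j$ with which it is comparable.*

*Proof* Let $\Psi=q\det\mathbf A$ be given by $(D_{2s})$. Take $(X,K)\in\Omega_{2s}$ and symmetric $S_j$ with $-X_j\preceq S_j\preceq X_j$. The polynomial

$$t\mapsto\Psi(X+tS,K)/\Psi(X,K)$$

has bounded degree and equals 1 at $t=0$. By $(D_{2s})$ and Lemma 2.1(b), it is bounded on $[-\frac12,\frac12]$ independently of $X,K,S$. Its coefficients are then uniformly bounded, so it has no zero in a fixed disc $|t|\le\delta$. In particular, $\mathbf A(X+\imath\delta S,K)$ is always nonsingular.

Let $\mathcal Y$ be the convex cone of real $s\times s$ matrices $P+Q$ with $P$ symmetric, $Q$ skew-symmetric and $\delta P\pm\imath Q\succ0$. Take $Y_j=P_j+Q_j\in\mathcal Y$ and skew-symmetric $Q'_l$. In the notation (3.1),

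$$Y_j^{[+1]}=I_2\otimes P_j+\imath\delta S_j,\qquad S_j=\delta^{-1}\Theta\otimes Q_j,\qquad {Q'_l}^{[-1]}=I_2\otimes Q'_l .$$

Here $S_j$ is symmetric and $\pm S_j\preceq I_2\otimes P_j$. So $\mathbf A$ is nonsingular at this tuple, and hence at its direct summand $(Y,Q')$.

Apply $\mathbf A(Y,Q')$ to $\Xi=I$ and transpose. As $\mathcal Y$ is invariant under transposition, the convex cone of all sums $\sum A_jY_j+\sum C_lQ'_l$ does not contain $0$. Thus there is $U\ne0$ such that $\operatorname{tr}(U\,\cdot)\ge0$ on this cone. It follows that every $UC_l$ is symmetric and that $\operatorname{tr}(N_jY)\ge0$ on the closure of $\mathcal Y$. The choice $Y=xx^T+yy^T\pm\delta(xy^T-yx^T)$ gives

$$\delta\,|x^T(N_j-N_j^T)y|\le x^TE_jx+y^TE_jy .$$

Hence $E_j\succeq0$. If $E_jx=0$, then scaling $x$ shows that $N_jx=N_j^Tx=0$. This proves comparability.

If $U^Tx=0$, then $N_j^Tx=0$ and $F_l^Tx=0$, so $N_jx=0$ and $F_lx=0$. All coefficients therefore map $\ker U^T$ into $\ker U$. By irreducibility, $U$ is nonsingular. ∎

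Call $\mathbf H(Z)=\sum E_j\otimes X_j+\sum F_l\otimes K_l$ a *symmetric pattern* if all $E_j\succeq0$, $\sum E_j\succ0$, and all $F_l$ are symmetric. Definite forms are symmetric patterns of size one.

For $Z$ in the closure of $\Omega_n$, put

$$\mathcal N_{\mathbf H}(Z)=\ker\sum_jE_j\otimes X_j=\{\Xi:\ \Xi\,\mathcal R_j\subset\ker X_j\text{ for all }j\},\qquad\mathcal R_j=\operatorname{range}E_j .$$

Let $\widehat K$ be the compression of $\sum F_l\otimes K_l$ to this space, and define

$$\nu_{\mathbf H}(Z)=\dim\mathcal N_{\mathbf H}(Z)+\dim\ker\widehat K .$$

**Lemma 4.2** *Let the symmetric pattern $\mathbf H$ have $(D)$, and let $Z(\theta)$ be a continuous curve in the closure of $\Omega_n$. If $\nu_\ell(Z(\theta))$ is constant for every definite form $\ell$, then $\nu_{\mathbf H}(Z(\theta))\ge\nu_{\mathbf H}(Z(0))$ for all $\theta$ near $0$.*

*Proof* Put $Z^\varepsilon=(X_j+\varepsilon^2I,\ \varepsilon K_l)\in\Omega_n$. The compression of $\mathbf H(Z^\varepsilon)$ to $\mathcal N_{\mathbf H}^\perp$ tends to an SPD matrix $E'$ as $\varepsilon\to0$. Its Schur complement on $\mathcal N_{\mathbf H}$ is

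$$\varepsilon\widehat K+\varepsilon^2\big(P+K'^TE'^{-1}K'\big)+O(\varepsilon^3).$$

Here $P\succ0$ is the compression of $\sum E_j\otimes I$, and $K'$ is an off-diagonal block of $\sum F_l\otimes K_l$. Since $\widehat K$ is skew-symmetric and the second coefficient is SPD, $\det\mathbf H(Z^\varepsilon)$ vanishes at $\varepsilon=0$ to order exactly $\nu_{\mathbf H}(Z)$. The same applies to each definite form.

By $(D_n)$, the sum $\operatorname{ord}_\varepsilon q(Z(\theta)^\varepsilon)+\nu_{\mathbf H}(Z(\theta))$ is thus constant. The coefficients of $q(Z(\theta)^\varepsilon)$ are continuous in $\theta$, so its order near $\theta=0$ is at most its order at $\theta=0$. ∎

For $J\subset\{1,\dots,m\}$, let $\mathcal R_J=\bigcap_{j\in J}\mathcal R_j$ and $\mathcal U_J=\bigcap_{j\notin J}\ker E_j$. A *pivot* is a quadruple $(J,\lambda,v,w)$ such that $w^Tv\ne0$ and

$$v\in\mathcal U_J,\qquad w\in\mathcal R_J,\qquad F_lv=\lambda_lw\quad\text{for all }l.\tag{4.1}$$

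**Lemma 4.3** *A symmetric pattern with $(D)$ has a pivot.*

*Proof* Assume that there is none. We construct a curve that contradicts Lemma 4.2.

*Case 1: all $F_l$ vanish.* Taking $\lambda=0$ shows that $\mathcal R_J\perp\mathcal U_J$, that is,

$$\mathcal R_J\subset\sum_{j\notin J}\mathcal R_j\qquad\text{for every }J.\tag{4.2}$$

Identify $\mathbb R^n$ with the space of tuples $(w,r_1,\dots,r_m)$ such that $w\in\mathbb R^s$, $r_j\in\mathcal R_j$ and $\sum r_j=0$. Let $\Pi_j$ be the orthogonal projector onto $\mathcal R_j$. Set $K_l=0$, and let $X_j(\theta)$ be the matrix of the quadratic form

$$\|w-\Pi_jw\|^2+\|r_j-\theta\,\Pi_jw\|^2 .$$

For these data, $\nu=2\dim\mathcal N$ for every symmetric pattern.

For the form (3.3), $\mathcal N_\ell$ consists of the tuples with $w\in\mathcal R_J$ and $r_j=\theta w$ for $j\in J$. Its projection onto the component $w$ has a kernel independent of $\theta$. By (4.2), the image is always $\mathcal R_J$. Hence $\nu_\ell$ is constant.

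The space $\mathcal N_{\mathbf H}$ consists of the tuples of $s\times s$ matrices $(\Xi_0,\dots,\Xi_m)$ such that, for $j\ge1$,

$$\operatorname{range}\Xi_j\subset\mathcal R_j,\qquad\sum_{j\ge1}\Xi_j=0,\qquad\Xi_0\mathcal R_j\subset\mathcal R_j,\qquad\Xi_j=\theta\,\Xi_0\ \text{ on }\mathcal R_j .$$

Its projection onto $\Xi_0$ also has a kernel independent of $\theta$. For $\theta=0$, the image consists of all matrices that preserve every $\mathcal R_j$. For $\theta\ne0$, the image does not contain $I$, since $\Xi_0=I$ would give

$$0=\sum_{j\ge1}\operatorname{tr}\Xi_j=\theta\sum_j\dim\mathcal R_j .$$

So $\nu_{\mathbf H}$ is smaller at every $\theta\ne0$ than at $0$, a contradiction.

*Case 2: $\Sigma=\sum_lF_l^2\ne0$.* Put $\Gamma_l=\Sigma^+F_l$, where $\Sigma^+$ is the pseudoinverse. Define

$$\mathcal W_J=\Big\{\beta=(\beta_l)\in(\mathbb R^s)^{m'}:\ \sum_l\beta_l^TF_lv=0\text{ for all }v\in\mathcal U_J\Big\},$$

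and let $\mathcal W$ be the external orthogonal sum of the $\mathcal W_J$. Let $B_l:\mathcal W\to\mathbb R^s$ act on each summand by $\beta\mapsto\beta_l$. On $\mathbb R^s\oplus\mathcal W$, let $X_j^0$ be the orthogonal projector with kernel $\mathcal R_j\oplus\bigoplus_{J\ni j}\mathcal W_J$. We take

$$X_j=X_j^0\oplus X_j^0,\qquad K_l(\theta)=\begin{pmatrix}0&B_l&\theta\Gamma_l&0\\-B_l^T&0&0&0\\-\theta\Gamma_l^T&0&0&B_l\\0&0&-B_l^T&0\end{pmatrix}.$$

For every symmetric pattern, $\mathcal N$ splits accordingly as $\mathcal P\oplus\mathcal Q\oplus\mathcal P\oplus\mathcal Q$. The compression $\widehat K$ has the same shape as $K_l$, with blocks $\widehat B$ and $\theta\widehat\Gamma$. Let $\widehat\Gamma_0$ be the compression of $\widehat\Gamma$ to $\mathcal P_0=\ker\widehat B^T\subset\mathcal P$. Block elimination gives

$$\operatorname{rank}\widehat K=4\operatorname{rank}\widehat B+2\operatorname{rank}(\theta\widehat\Gamma_0).$$

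It therefore suffices to show that $\widehat\Gamma_0$ vanishes for every definite form but not for $\mathbf H$.

Consider the form (3.3). If $\lambda=0$ then $\widehat\Gamma=0$, so let $\lambda\ne0$. We have $\mathcal P=\mathcal R_J$ and $\mathcal Q\supset\mathcal W_J$. If $w\in\mathcal P_0$, then $(\lambda_lw)_l$ is orthogonal to $\mathcal W_J$, so some $v$ satisfies (4.1). In particular $w\in\operatorname{range}\Sigma$. For two such pairs $(v,w)$ and $(v',w')$,

$$w'^T\sum_l\lambda_l\Gamma_lw=w'^T\Sigma^+\Sigma v=w'^Tv .$$

Also $\lambda_lw'^Tv=v'^TF_lv=\lambda_lw^Tv'$, so $w'^Tv=w^Tv'$. Since there is no pivot,

$$w^Tv=w'^Tv'=(w+w')^T(v+v')=0 .$$

Hence $w'^Tv=0$, and $\widehat\Gamma_0=0$.

For $\mathbf H$, the space $\mathcal P$ contains $\Xi=I$, and $\mathcal Q=\bigoplus_J\mathcal U_J\otimes\mathcal W_J$. For $v\in\mathcal U_J$ and $\beta\in\mathcal W_J$,

$$\Big\langle I,\ \sum_l(F_l\otimes B_l)(v\otimes\beta)\Big\rangle=\sum_l\beta_l^TF_lv=0 .$$

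Thus $I\in\mathcal P_0$. But $\langle I,\widehat\Gamma I\rangle=\sum_l\operatorname{tr}(\Gamma_lF_l)=\operatorname{rank}\Sigma>0$, so $\widehat\Gamma_0\ne0$. ∎

**Lemma 4.4** *For a symmetric pattern with $(D)$, there is a nonsingular $V$ such that every $V^TF_lV$ is diagonal and every $\ker E_j$ is spanned by columns of $V$.*

*Proof* We use induction on $s$, the case $s=1$ being trivial. Take a pivot and write $\mathbb R^s=\mathbb Rv\oplus w^\perp$. After a congruence adapted to this decomposition, every $F_l$ is block diagonal by (4.1).

The kernel of $E_j$ contains $v$ if $j\notin J$, and lies in $w^\perp$ if $j\in J$. In both cases it is the sum of its intersections with $\mathbb Rv$ and $w^\perp$. So $E_j$ has the same kernel as its block diagonal part, and the two are comparable.

By (2.1) and Lemma 2.1(b), replacing each $E_j$ by its block diagonal part preserves $(D)$. The block on $w^\perp$ then has $(D)$. We apply the induction hypothesis to it and adjoin $v$ to the resulting basis. ∎

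*Proof of Theorem 2.3* Let an irreducible well-posed pattern have $(D)$, and take $U,N_j,E_j,F_l$ from Lemma 4.1. Since $\sum N_j$ is nonsingular, $\sum E_j\succ0$. By (2.1) and Lemma 2.1(b), the symmetric pattern with coefficients $E_j,F_l$ has $(D)$.

Take $V$ from Lemma 4.4. The rows and columns of $V^TN_jV$ that correspond to $\ker E_j$ vanish, and the remaining principal submatrix has a positive definite symmetric part. So the pattern with coefficients $V^TUA_jV$ and $V^TUC_lV$ is elementary.

Applying this to each irreducible diagonal block shows that a well-posed pattern with $(D)$ is splittable. A well-posed pattern that is not splittable therefore lacks some $(D_h)$, and Theorem 3.3 gives (2.3). ∎

## 5 Krylov subspace acceleration

A large value of $\chi$ need not slow down GMRES if it is caused by a few outlying eigenvalues. The next result shows that this does not help in the worst case.

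**Theorem 5.1** *Let a well-posed pattern not be splittable, and fix $k\ge s$, $t\ge1$ and $0<\varepsilon<1$. There are data with the following property. For every nonsingular explicit preconditioner of size $k$, there is a real right-hand side for which the residuals of left-preconditioned GMRES satisfy $\|r_t\|\ge(1-\varepsilon)\|r_0\|>0$.*

*Proof* Let $\pi$ range over the real polynomials of degree at most $t$ with $\pi(0)=1$. Then $I-\pi(R\mathbf A)=R'\mathbf A$, where $R'$ is explicit of a size $k'$ that depends only on $k,s,t$. By Theorem 2.3 there is some $Z\in\Omega_n$ such that $\chi(R'\mathbf A(Z))>(2-\varepsilon)/\varepsilon$ for every explicit $R'$ of size $k'$. We take the direct sum of $2sn$ copies of $Z$.

Fix $R$, and let $\zeta_1,\dots,\zeta_{sn}$ be the eigenvalues of $R\mathbf A$ on one copy. By the choice of $Z$, every $\pi$ satisfies $\max_i|\pi(\zeta_i)|>1-\varepsilon$. The minimax theorem gives weights $\omega_i\ge0$ with sum 1 such that

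$$\sum_i\omega_i|\pi(\zeta_i)|^2\ge(1-\varepsilon)^2\qquad\text{for all }\pi .$$

For each $i$, take an eigenvector for $\zeta_i$ scaled to norm $\sqrt{\omega_i}$, and place its real and imaginary parts in copies $2i-1$ and $2i$. The resulting real unit vector $r_0$ satisfies $\|\pi(R\mathbf A)r_0\|^2=\sum_i\omega_i|\pi(\zeta_i)|^2$. ∎

*Remark 5.2* The lower bounds remain valid if (2.2) may also contain the diagonal parts of polynomials in the data, and their inverses. To see this, pad $Z$ with $(I,0)$ to an order $n=2^d$ and pass to $I_n\otimes Z$. Use the orthonormal basis $\operatorname{vec}(\Pi)/\sqrt n$, where $\Pi$ runs through the $d$-fold Kronecker products of $I_2$, $\Theta$, $\operatorname{diag}(1,-1)$ and $\Theta\operatorname{diag}(1,-1)$. In this basis, every diagonal entry of $I_n\otimes Y$ equals $\operatorname{tr}(Y)/n$. The additional matrices are therefore scalars, which were already allowed.

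## 6 Examples

We now apply the criterion to several model systems. Note that a matrix of rank one that is coercive on its support is a positive multiple of some $e_ae_a^T$.

*Example 6.1 (two SPD matrices)* Every well-posed pattern with $m=2$ and $m'=0$ is splittable. Indeed, normalize $A_1+A_2=I$ and bring $A_1$ to real Jordan form. A scalar diagonal block $a$ lies in $[0,1]$ by well-posedness. A $2\times2$ block represents a nonreal number $z$, and one rotation moves both $z$ and $1-z$ into the open right half-plane.

For (1.1) we may take $U=I-\Theta$ and $V=I$, so that $\mu=1$ and $L=\sqrt2$. The TJ method is then the PMHSS method of [6] with parameter 1 and weight $W$, and $\varrho=\sqrt2/2$.

On the other hand, explicit preconditioners of a fixed size cannot cluster the spectrum of (1.1) arbitrarily tightly. If $\chi_k\equiv1$, then (3.5) holds with $\eta=1$. At $W=wI$ and $T=tI$, this would make $w^2+t^2$ divide a product of nonzero real linear forms.

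*Example 6.2 (independent diagonal blocks)* Let $s\ge2$, let $Q\in\mathbb R^{s\times s}$ have a strongly connected graph, and suppose that

$$\operatorname{diag}(W_1,\dots,W_s)+Q\otimes T$$

is well posed for SPD $W_a$ and $T$. This is the form of the Newton matrix of an implicit Runge–Kutta method for a nonlinear diffusion problem with symmetric Jacobian [14].

The pattern is irreducible. Its rank-one coefficients force $U$ and $V$ to be diagonal with $UV\succ0$, up to a common permutation. Since $UQV$ has no zero row, its support is full. Putting $\Lambda=V^{-1}U$, we find that *a robust explicit preconditioner exists if and only if $\Lambda Q+Q^T\Lambda\succ0$ for some positive diagonal $\Lambda$*. This is the condition used in [10] to prove solvability of the stage equations.

For $Q=\Theta$ the system is well posed, but the condition fails. So (2.3) holds for the generalized saddle-point matrix

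$$\begin{pmatrix}W_1&-T\\T&W_2\end{pmatrix}.$$

The same lower bound holds for explicit preconditioners $R_S$ of the Schur complement $S=W_1+TW_2^{-1}T$. Indeed, scale $R_S$ so that $R_SS$ has an eigenvalue of modulus one, and use

$$\begin{pmatrix}R_S^{-1}&-T\\0&W_2\end{pmatrix}^{-1}\begin{pmatrix}W_1&-T\\T&W_2\end{pmatrix}=\begin{pmatrix}R_SS&0\\W_2^{-1}T&I\end{pmatrix}.$$

Thus the robust removal of the nested inverse from the PS matrix depends on the relation between its two occurrences of $W$.

*Example 6.3 (an SPD system)* Two diffusion equations coupled by an exchange term lead to

$$\begin{pmatrix}X_1+X_3&-X_3\\-X_3&X_2+X_3\end{pmatrix}.$$

The three coefficients have rank one, with distinct kernels and distinct ranges, so the pattern is irreducible. In an elementary form, two of them would be proportional. Hence this matrix has no robust explicit preconditioner, although it is SPD.

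*Example 6.4 (a nonsymmetric block)* Let $B=T+K$, with $T$ SPD and $K$ skew-symmetric, and compare the well-posed systems

$$\begin{pmatrix}W&-B^T\\B&W\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}B&-W\\W&B\end{pmatrix}.$$

The first is splittable, in agreement with [3]. Multiplication by $I-\Theta$ turns the coefficients of $W$ and $T$ into $I\mp\Theta$ and makes that of $K$ symmetric. A rotation then diagonalizes the latter and leaves the former unchanged.

The second is the real form of $B+\imath W$. It is irreducible and not splittable. In an elementary form, $UV$ would be a positive diagonal matrix and $U\Theta V$ would have a positive diagonal. This contradicts $\operatorname{tr}\big((UV)^{-1}U\Theta V\big)=0$.

## 7 Conclusions

For well-posed block systems built linearly from arbitrary SPD and skew-symmetric matrices, a robust explicit preconditioner exists exactly when the pattern is splittable. In that case a transformed block Jacobi splitting suffices. Further sweeps, polynomial subsystems and optimized parameters can improve the convergence factor, but they do not enlarge the class of systems that can be treated robustly.

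The lower bounds leave room for methods that use more than definiteness, such as a mesh hierarchy, a diagonal mass matrix or spectral equivalence between blocks. They also do not cover complex subsystems or subsystems of larger order. The exponent in (2.3) is not explicit and depends on $k$. We have not decided whether a size that grows like a power of $\log\kappa$ can suffice for some patterns that are not splittable.
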